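# Limits of Lipschitz and Linear Feedback for Lossless Lagrangian Systems with Added Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard assumptions, a lossless Lagrangian system can be regulated globally by a linear filter of its position. We show that a single integrator at the input can destroy this property, even for a large class of nonlinear controllers. We construct a $C^2$-open set of periodic inertia matrices with two degrees of freedom for which the following holds. With potential force $g(q)=-q$ and $m\ge1$ added integrators, every globally Lipschitz, finite-gain controller that does not measure the velocity leaves an exponentially diverging solution. For $m\ge2$, measuring the full state does not help. The controller may be time-varying, of any finite order, and designed for the plant at hand. All linear time-invariant controllers, stable or not, are covered. The bounds on $m$ and the number of degrees of freedom cannot be lowered. For the same inertia matrices and $g(q)=\kappa q$, we prove a converse passivity theorem that concerns a single plant, and we determine exactly how many integrators linear feedback can tolerate. In particular, the global stability statements for relative degree $m+2$ in arXiv:1307.4659 fail on these plants for $\kappa\le0$, whatever the gains.

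## 1 Introduction

Our object is an Euler–Lagrange system driven through a chain of integrators,

$$
D(q)\ddot q+C(q,\dot q)\dot q+g(q)=\xi_1,\qquad \dot\xi_1=\xi_2,\ \dots,\ \dot\xi_m=u. \tag{1}
$$

Here $q,\xi_j,u\in\mathbb R^n$, $D$ is the inertia matrix, $C$ is the Coriolis matrix built from its Christoffel symbols, and $g=\nabla U$ is the potential force. There is no friction. For $m=0$ we read $\xi_1=u$. We ask for which $m$ the origin can be made globally asymptotically stable by a controller that is linear, or at least globally Lipschitz.

For $m=0$, proportional feedback with an approximate derivative solves the problem, as shown by Kelly [2] and by Berghuis and Nijmeijer [3]. Global exponential tracking from positions is possible with a nonlinear observer [4]. Loría [1] proposes to do without observers for every $m$ by cascading approximate differentiators. Theorems 5 and 6 of [1] assert uniform global asymptotic stability for this design. We prove that no finite-gain Lipschitz design achieves this over the class of plants considered there.

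The classical obstruction to global output feedback, due to Mazenc, Praly and Dayawansa [5], is finite escape of unmeasured variables. Energy balance excludes it in (1). The closest negative result that we know is that of Zhao, Zhu and Guo [6]. For $m=0$ and each $n\ge2$, they construct a plant that no PID controller with scalar gains regulates globally. Their argument uses the three-parameter form of the controller. Theorem 1 below imposes no particular form.

Converse passivity theorems [7, 8], and their negative-imaginary counterparts [9], derive passivity-type properties from stability against a whole family of systems. Theorem 2 derives passivity from the stabilization of one fixed, exactly known plant.

Our method comes from Mather's acceleration problem, in which a chaotic geodesic flow draws energy from a time-dependent potential; see [10, 12]. In particular, we borrow from Gelfreich and Turaev [11] the idea of switching to whichever hyperbolic periodic orbit gains more energy. Coupling to a wave field is treated in [13]. The additional difficulty here is that the force is produced by an arbitrary controller, which observes the motion and may be designed to defeat the switching.

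Section 2 defines the controllers and constructs the inertia matrices. Section 3 treats Lipschitz feedback and Section 4 treats linear feedback. Section 5 discusses what remains open, and Section 6 concludes.

## 2 Preliminaries

**Notation.** We identify $\mathbb R^2$ with $\mathbb C$ and use a dot for the Euclidean inner product. A function of $q$ is *periodic* if it is invariant under $\mathbb Z^2$. The prefix $\delta$ denotes the difference between two states or solutions. The letter $M$ denotes a constant that may change from line to line and depends only on the plant and the controller.

**Definition 1 (Controllers).** Let $\xi=(\xi_1,\dots,\xi_m)$. A controller is a finite-dimensional system

$$
\dot z=f(t,z,y),\qquad u=h(t,z,y). \tag{2}
$$

It is a *position feedback* if $y=(q,\xi)$ and a *state feedback* if $y=(q,\dot q,\xi)$. It is *Lipschitz* if $f,h$ are continuous, and globally Lipschitz in $(z,y)$ uniformly in $t$. It is *linear* if $f,h$ are linear and independent of $t$.

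**Definition 2 (Finite gain).** A controller has *finite gain* if there are $z_0$ and $L$ such that every closed-loop solution with $z(0)=z_0$ satisfies

$$
|u(t)|\le L\Big(1+\max_{0\le s\le t}|(q,\dot q,\xi)(s)|\Big),\qquad t\ge0. \tag{3}
$$

**Lemma 1.** *Let $m\ge1$. A Lipschitz controller with $f(t,0,0)$ and $h(t,0,0)$ bounded has finite gain in each of the following cases.*

1. *The $z$-equation is input-to-state stable from $y$, with linear gain.*
2. *The closed loop is globally exponentially stable.*
3. *The controller has the form $f=A_cz+\phi(t,y)$, $h=H_cz+\psi(t,y)$, with arbitrary matrices $A_c,H_c$. This includes all static and all linear controllers.*

**Proof.** In cases 1 and 2, $|z(t)|$ obeys a bound of the form (3), and hence so does $|u(t)|$. In case 3, discard the unobservable part of $(H_c,A_c)$, which does not affect $u$. Choose $\Theta$ so that $A_c-\Theta H_c$ is Hurwitz. Since $\dot\xi_m=u$, the variable $\bar z=z-\Theta\xi_m$ satisfies

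$$
\dot{\bar z}=(A_c-\Theta H_c)(\bar z+\Theta\xi_m)+\phi-\Theta\psi .
$$

Because $\xi_m$ is part of $y$, case 1 applies. ∎

### The inertia matrices

Let $\Omega$ be the plane with the points $\frac{1+i}{2}+\mathbb Z^2$ removed. By the uniformization theorem, $\Omega$ has a unique complete conformal metric $\varrho(q)|dq|$ of curvature $-1$. It is covered by a holomorphic local isometry $\Pi$ defined on the hyperbolic upper half-plane. The covering is unique once we require that $\Pi(i)=0$ and that the upward direction at $i$ be mapped to the direction $1$.

Euclidean symmetries of $\Omega$ preserve this metric. The real axis is fixed by a reflection and is therefore a geodesic. Let $\ell$ be the length of $[0,1]$. Uniqueness of normalized coverings gives, for $\varepsilon=\pm1$,

$$
\Pi(e^\ell\zeta)=\Pi(\zeta)+1,\qquad
\Pi\circ R_\varepsilon=\varepsilon i\,\Pi,\qquad
R_\varepsilon(\zeta):=\frac{\zeta+\varepsilon}{1-\varepsilon\zeta}. \tag{4}
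$$

For $x=(\sigma,p,r)\in\mathbb R^3$, define the isometry

$$
G_x(\zeta)=e^\sigma\Big(r+\frac{\zeta}{1+p\zeta}\Big).
$$

Given $o\in\mathbb Z^2$ and $w\in\{\pm1,\pm i\}$, the *chart* $(o,w)$ assigns to $x$ the initial position and direction of the geodesic $s\mapsto o+w\Pi(G_x(ie^s))$. This map is a local diffeomorphism, because $x\mapsto G_x$ parametrizes the orientation-preserving isometries with $G(0)\ne\infty$. We have $G_x(e^s\zeta)=G_{(\sigma+s,\,pe^s,\,re^{-s})}(\zeta)$. In every chart, the geodesic vector field is therefore

$$
Y_0(x)=(1,p,-r).
$$

By (4), replacing $o$ by $o+w$ subtracts $\ell$ from $\sigma$. Passing from $(o,w)$ to $(o,\varepsilon iw)$ replaces $G_x$ by $G_{\hat x}=R_{-\varepsilon}\circ G_x$. Put $\lambda=e^\sigma$. Comparing values and first two derivatives at $\zeta=0$ yields

$$
e^{\hat\sigma}=\frac{2\lambda}{(1+\varepsilon\lambda r)^2},\qquad
\hat p=p+\frac{\varepsilon\lambda}{1+\varepsilon\lambda r},\qquad
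\hat r=\frac{\varepsilon(\lambda^2r^2-1)}{2\lambda}. \tag{5}
$$

We use the sum norm for chart coordinates. Set

$$
P=2e^{\ell+1}+1,\qquad \mathcal B=\{x:\ |p|\le P,\ |r|\le1\}.
$$

On the rectangle $0\le\sigma\le\ell+1$, $|r|\le1/(2P)$, we have $|\lambda r|\le1/4$. Hence $|\hat p-p|\le P-1$ and $|\hat r|\le1/2$ there. Fix $\eta\in(0,1/(2P)]$ so that, for both signs, the map $(\sigma,r)\mapsto(\hat\sigma,\hat p-p,\hat r)$ has Lipschitz constant at most $1/(4\eta)$ on this rectangle.

The positions represented by $\mathcal B$ in all charts form a set that is compact modulo $\mathbb Z^2$ and avoids the punctures. Choose a smooth, positive, periodic function $d$ on $\mathbb R^2$ that equals $\varrho^2$ near this set. Put $D_0=d(q)I$.

For any smooth periodic inertia matrix $D$, define the speed, the net force and a constant $\beta$ by

$$
v=(\dot q^\top D(q)\dot q)^{1/2},\qquad F=\xi_1-g(q),\qquad \beta=\max|D^{-1/2}|.
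$$

Write $\dot q=vT(x)$, so that $|T|\le\beta$. For $v>0$, the mechanical equation in (1) becomes

$$
\dot x=vY(x)+v^{-1}N(x)F,\qquad \dot v=F\cdot T(x). \tag{6}
$$

Here $Y$ is the unit-speed geodesic field of $D$, and the matrix $N$ describes how a force turns the velocity. The functions $Y,N,T$ are smooth, $\ell$-periodic in $\sigma$, and independent of $o$. They are thus bounded and Lipschitz on $\mathcal B$, and $q$ is Lipschitz there as well.

**Definition 3 (The set $\mathcal D$).** The set $\mathcal D$ consists of the smooth periodic inertia matrices in an open $C^2$-ball about $D_0$, chosen so small that the following hold in every chart.

- **(D1)** On $\mathcal B$, both $Y-Y_0$ and its Lipschitz constant are bounded by $\eta/16$.
- **(D2)** The field $Y$ has an orbit $p=p_*(\sigma)$, $r=r_*(\sigma)$. The functions $p_*,r_*$ are $\ell$-periodic, and they and their derivatives are bounded by $1$. One period has $D$-length $1/\alpha_w$, where $\alpha\le\alpha_w=\alpha_{-w}\le2\alpha$ and $\alpha:=2/(3\ell)$.

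Such a ball exists. Indeed, $Y$ involves only $D$ and its first derivatives, and $Y=Y_0$ on $\mathcal B$ when $D=D_0$. This gives (D1). The return map of $Y_0$ is $(p,r)\mapsto(e^\ell p,e^{-\ell}r)$, so its fixed point has a locally unique continuation by the implicit function theorem. Uniqueness implies that the orbit for $-w$ is the orbit for $w$ traversed backwards. This gives (D2).

By density, $\mathcal D$ contains matrices whose entries are trigonometric polynomials.

**Lemma 2.** *Let $D\in\mathcal D$. Suppose that a solution of (6) stays in $\mathcal B$, in a chart $(o,w)$, on an interval $[t_0,t]$ of length at most $1$. If $|F|\le\Lambda v$ there, then*

$$
\Big|q(t)-q(t_0)-\alpha_ww\int_{t_0}^tv\Big|\le M(1+\Lambda).
$$

**Proof.** Put $\bar p=p-p_*(\sigma)$, $\bar r=r-r_*(\sigma)$ and $\omega=|\bar p|+|\bar r|$. The curve $\omega=0$ is an orbit of $Y$. Thus (D1) and (6) give

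$$
|\dot{\bar p}-v\bar p|\le v\omega/4+M\Lambda,\qquad
|\dot{\bar r}+v\bar r|\le v\omega/4+M\Lambda .
$$

It follows that $\frac d{dt}(|\bar p|-|\bar r|)\ge v\omega/2-M\Lambda$ almost everywhere. Hence $\int v\omega\le M(1+\Lambda)$.

Let $s_*(\sigma)$ be the $D$-arclength along the orbit in (D2). Then

$$
\Big|\frac d{dt}s_*(\sigma)-v\Big|\le M(v\omega+\Lambda).
$$

The function $q-o-\alpha_ww\,s_*(\sigma)$ is $\ell$-periodic in $\sigma$, so it is bounded on $\mathcal B$. Integration completes the proof. ∎

## 3 Systems with relative degree $m+2$ under Lipschitz feedback

### 3.1 Problem statement and solution

**Assumption 1.** The functions $D$ and $U$ are smooth. The matrix $D$ is uniformly positive definite and is bounded together with its first two derivatives. Moreover, $g(0)=0$ and $|\partial g/\partial q|\le k_v$.

This implies Assumptions 1 and 2 of [1] for the reference $q_d\equiv0$. It holds when $D\in\mathcal D$ and $g(q)=\kappa q$. The problem is whether each plant satisfying Assumption 1 admits a globally stabilizing Lipschitz controller of finite gain.

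**Theorem 1.** *Let $n=2$, $D\in\mathcal D$ and $g(q)=-q$. Consider a Lipschitz controller of finite gain that is either a position feedback with $m\ge1$, or a state feedback with $m\ge2$. Then there are $c_1,c_2>0$ and a closed-loop solution with $\xi(0)=0$ and $z(0)=z_0$ such that*

$$
|\dot q(t)|\ge c_1e^{c_2t}\qquad\text{for all }t\ge0 .
$$

Case 2 of Lemma 1 gives a consequence with no hypothesis on the gain.

**Corollary 1.** *For the plants, measurements and values of $m$ in Theorem 1, no Lipschitz controller makes the origin globally exponentially stable.*

The next statement shows that $m$ and $n$ cannot be lowered and that the inertia must vary. Its first case is known [2, 3]. The others follow by standard arguments, given in the Appendix.

**Proposition 1.** *Under Assumption 1, a linear controller makes the origin globally asymptotically stable in each of these cases:*

1. *$m=0$, with position feedback;*
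2. *$m=1$, with state feedback;*
3. *any $m$, with position feedback, provided that $n=1$ or $D$ is constant.*

**Remark 1.** System (1) is globally feedback linearizable, with coordinates $q,\dot q,\dots,q^{(m+1)}$. A smooth globally stabilizing state feedback therefore always exists.

### 3.2 Proof of Theorem 1

We construct a fast motion along the integer grid that turns left or right every $\tau$ units of time. Lemma 3 shows that both turns are available while the force is moderate. Lemma 4 shows that the force stays moderate. Lemma 5 shows that one of the two turns increases the speed.

Put $Z=(\xi,z)$. Until the end of Lemma 3, we use only two properties of the closed loop: the equation for $Z$ is globally Lipschitz in $(Z,q,\dot q)$, uniformly in $t$, and $F$ is linear in $(q,Z)$. Since $|\dot q|\le\beta v$ and $\frac d{dt}v^2=2F\cdot\dot q$, all solutions exist for all positive times.

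We fix parameters in this order: a small $\tau\in(0,1]$, a large $K$, and a large initial speed. Constants in $O(\cdot)$ may depend on $\tau$ and $K$, but not on the speed or the step number. The constants $M$ depend on none of these.

**Definition 4 (Front).** For two states in one chart, let

$$
\Delta=|\delta p|,\qquad a=|\delta\sigma|+|\delta r|,\qquad b=|\delta v|+|\delta Z|.
$$

A *front* with direction $w$ is an arc of closed-loop states that, in some chart $(o,w)$, is a graph over $p\in[-P,P]$ and satisfies

$$
|r|\le\eta,\qquad a\le\eta\Delta,\qquad b\le K\Delta \tag{7}
$$

for all its points and pairs of points. Its *midpoint* is the point with $p=0$. Its *speed* is the value of $v$ there.

The variables $q,v,Z$ vary by $O(1)$ along a front.

**Lemma 3.** *Given $\tau$, for every sufficiently large $K$ there is $V_*$ with the following property. Let $\Gamma$ be a front with direction $w$ and speed $V\ge V_*$. Suppose that all solutions starting on $\Gamma$ at time $t_0$ satisfy*

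$$
|F|\le \frac{V}{4\beta\tau}\quad\text{on }[t_0,t_0+\tau]. \tag{8}
$$

*Then they satisfy $|v-V|\le V/3$ on this interval. For each $w'=\pm iw$, some closed subarc of $\Gamma$ is mapped at time $t_0+\tau$ onto a front with direction $w'$. The solutions from that subarc satisfy*

$$
q(t)=q(t_0)+\alpha_{w'}w'\int_{t_0}^tv+O(1),\qquad t_0\le t\le t_0+\tau. \tag{9}
$$

**Proof.** By (6)–(8), $|v-V|\le KP+V/4\le V/3$ for large $V$.

*Change of chart.* The coordinate $\sigma$ varies by at most $2P\eta\le1$ on $\Gamma$. Shift $o$ so that $0\le\sigma\le\ell+1$, and apply (5) with $w'=\varepsilon iw$. The choice of $\eta$ gives

$$
|\delta\hat\sigma|+|\delta(\hat p-p)|+|\delta\hat r|\le\Delta/4 .
$$

Thus $\hat p$ is increasing along $\Gamma$. Its range contains $[-1,1]$, because $|\hat p-p|\le P-1$. Keep the subarc $|\hat p|\le1$ and drop the hats. On this subarc, $|r|\le1/2$, $a\le\Delta$ and $b\le2K\Delta$.

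*Selection of a subarc.* While a solution is in $\mathcal B$, equations (6), (8) and (D1) give, for large $V$,

$$
|\dot p-vp|\le\eta v/2,\qquad |\dot r+vr|\le\eta v/2 .
$$

Hence $|r(t)|\le\frac12e^{-2V(t-t_0)/3}+\eta/2$. A solution can therefore leave $\mathcal B$ only through $p=\pm P$, and it does so transversally. If it stays until $t_0+\tau$, then $|r(t_0+\tau)|\le\eta$.

Label solutions by their initial value $\theta\in[-1,1]$ of $p$. Let $I^\pm$ be the set of labels whose first exit is through $p=\pm P$ at a time strictly before $t_0+\tau$. These sets are disjoint and relatively open. We have $\pm1\in I^\pm$, because $\frac d{dt}|p|\ge v|p|/2$ when $|p|\ge1$. Define

$$
\theta^+=\inf I^+,\qquad \theta^-=\sup\big(I^-\cap[-1,\theta^+]\big).
$$

The interval $[\theta^-,\theta^+]$ meets neither set, so its solutions stay in $\mathcal B$ throughout the step. By continuity, the solutions labelled $\theta^\pm$ end at $p=\pm P$. Lemma 2 gives (9) for this interval of labels.

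*Recovery of (7).* Subtract the equations of two of these solutions. Use (D1), (8) and $|\delta\dot q|\le\beta|\delta v|+v|\delta T|$. Almost everywhere,

$$
\begin{aligned}
\dot\Delta&\ge v\Delta-\tfrac{\eta}{16}v(\Delta+a)-\Lambda_1(\Delta+a+b),\\
\dot a&\le\tfrac{\eta}{16}v(\Delta+a)+\Lambda_1(\Delta+a+b),\\
\dot b&\le\Lambda_1v(\Delta+a)+\Lambda_1b .
\end{aligned}
$$

The constant $\Lambda_1$ depends on the closed loop and on $\tau$, but not on $K$ or $V$. Take $K\ge16\Lambda_1$.

As long as $a\le2\Delta$ and $b\le3K\Delta$, these inequalities give, for large $V$,

$$
\dot\Delta\ge v\Delta/2,\qquad \dot a\le\eta v\Delta/4,\qquad \dot b\le4\Lambda_1v\Delta .
$$

Consequently,

$$
\frac a\Delta\le e^{-V(t-t_0)/3}+\frac\eta2,\qquad
\frac b\Delta\le2Ke^{-V(t-t_0)/3}+\frac K2 .
$$

The provisional bounds thus persist throughout the step, and (7) holds at its end for large $V$. Since $\Delta$ stays positive, the final arc is a graph over $[-P,P]$. ∎

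We now return to Theorem 1, where $F=\xi_1+q$. In the chart $(0,1)$, start from the front

$$
\Gamma_0:\qquad \sigma=r=0,\quad v=V_0,\quad \xi=0,\quad z=z_0 .
$$

Suppose that Lemma 3 has produced fronts $\Gamma_0,\dots,\Gamma_k$ at times $t_j=j\tau$, with speeds $V_j$ and directions $w_j$. Call a solution *admissible* if it passes through all the selected subarcs and through $\Gamma_k$. Every point of $\Gamma_k$ lies on an admissible solution. The induction hypothesis is that, for $j<k$ and all admissible solutions,

$$
V_{j+1}-V_j\ge\frac{\alpha^2\tau^2}{8}V_j, \tag{10}
$$

$$
\alpha\Big|\int_{t_j}^{t_{j+1}}w_{j+1}\cdot F\,dt\Big|\le2(V_{j+1}-V_j). \tag{11}
$$

**Lemma 4.** *If $\tau$ is small and $V_0$ is large, independently of $k$, then every admissible solution satisfies*

$$
|F|\le MV_k/\sqrt\tau,\qquad |\dot F|\le MV_k/\tau\qquad\text{on }[t_k,t_{k+1}].
$$

**Proof.** Summing (10) gives $\sum_{j<k}V_j\le8V_k/(\alpha\tau)^2$. Hence $v\le4V_k/3$ and $|q|\le MV_k/\tau$ on $[0,t_k]$. Put

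$$
S=1+\max_{[0,t_k]}\big(|q|+v+|\xi|\big).
$$

By (3) and Gronwall's inequality, $|F|$, $|\dot F|$ and $|u|$ are at most $MS$ on $[0,t_{k+1}]$.

We claim that every interval $I\subset[0,t_k]$ of length at most $1$ satisfies

$$
\int_I|F|\le M(V_k+\tau S). \tag{12}
$$

For $k\le1$, this follows from $|I|\le\tau$. Otherwise, fix a component of $F$. The directions alternate between the two axes. Each step is therefore equal or adjacent to a step $j<k$ on which (11) controls the mean of that component. On the former step, the component is at most

$$
\frac{2(V_{j+1}-V_j)}{\alpha\tau}+M\tau S
$$

in absolute value. Each $j$ is used at most three times. Integration and telescoping give (12).

On an interval $I$ of length $\theta\le1$, Taylor's formula and the equivalence of norms on polynomials of degree less than $m$ give

$$
\max_I|\xi|\le M\Big(\theta^{-m}\int_I|\xi_1|+\theta\max_I|u|\Big).
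$$

For $\theta\le t\le t_k$, apply this on $[t-\theta,t]$, using $\xi_1=F-q$ and (12). For $t\le\min\{\theta,t_k\}$, the condition $\xi(0)=0$ gives $|\xi(t)|\le M\theta S$. Thus

$$
S\le M\theta^{-m}(V_k/\tau+\tau S)+M\theta S .
$$

Fix $\theta$ with $M\theta\le1/4$, and then require $M\theta^{-m}\tau\le1/4$. We obtain $S\le MV_k/\tau$. Hence $|\dot F|\le MV_k/\tau$ on $[0,t_{k+1}]$, and the right-hand side of (12) is at most $MV_k$.

There is now a time in $[t_k-\sqrt\tau,t_k]$ at which $|F|\le MV_k/\sqrt\tau$. If $t_k\ge\sqrt\tau$, this follows from (12). Otherwise, take time $0$. The bound on $\dot F$ extends this estimate to $[t_k,t_{k+1}]$. ∎

For small $\tau$, Lemma 4 implies (8). Put $w=iw_k$. Lemma 3 provides two fronts at time $t_{k+1}$, with directions $\pm w$. Denote their speeds by $V^\pm$.

**Lemma 5.** *If $\tau$ is small and $V_0$ is large, independently of $k$, then the faster of these two fronts satisfies (10) and (11) with $j=k$.*

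**Proof.** Take any solution from either subarc, and let $\rho(t)=O(1)$ be the remainder in (9). Then

$$
\dot v=\frac{F\cdot\dot q}{v}=\pm\alpha_w\,w\cdot F+\frac Fv\cdot\dot\rho .
$$

By Lemma 4 and $|\dot v|\le\beta|F|$, both $F/v$ and its derivative are $O(1)$. Integration by parts gives

$$
V^\pm-V_k=\pm\alpha_w\int_{t_k}^{t_{k+1}}w\cdot F^\pm\,dt+O(1). \tag{13}
$$

Choose one solution for each sign. Let $\delta$ denote the plus solution minus the minus solution, and put $s=t-t_k$. By Lemma 3,

$$
w\cdot\delta q\ge\alpha V_ks-O(1),\qquad
|\delta q|\le MV_ks+O(1),\qquad |\delta\dot q|\le MV_k .
$$

Both solutions start on $\Gamma_k$, so $\delta Z(t_k)=O(1)$.

For position feedback, $|\delta\dot Z|\le M(|\delta Z|+|\delta q|)$. Gronwall's inequality then gives

$$
|\delta\xi_1|\le MV_ks^2+O(1). \tag{14}
$$

For state feedback, it gives $|\delta Z|\le MV_ks+O(1)$. In this case $m\ge2$, so $\delta\dot\xi_1=\delta\xi_2$, and (14) follows again.

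Add the two identities (13) and use $\delta F=\delta q+\delta\xi_1$. For small $\tau$ and large $V_0$,

$$
(V^+-V_k)+(V^--V_k)\ge\alpha_w\Big(\frac{\alpha\tau^2}{2}-M\tau^3\Big)V_k-O(1)\ge\frac{\alpha^2\tau^2}{4}V_k .
$$

The larger increment satisfies (10). For large $V_0$, it also exceeds the error term in (13), which proves (11). ∎

The induction therefore continues for all $k$. The initial states of admissible solutions form nested nonempty compact subarcs of $\Gamma_0$. A solution starting in their intersection satisfies

$$
v(t)\ge\tfrac23V_0\big(1+\alpha^2\tau^2/8\big)^{\lfloor t/\tau\rfloor}.
$$

Since $D$ is bounded, Theorem 1 follows. ∎

## 4 Systems with relative degree $m+2$ under linear feedback

For linear controllers, a repelling potential is not needed. Throughout this section, $n=2$, $D\in\mathcal D$ and $g(q)=\kappa q$ with $\kappa\in\mathbb R$.

### 4.1 Necessity of passivity

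Consider a linear controller. If $m=0$, assume that it is a position feedback. With $X=(q,Z)$, the potential, the integrators and the controller together form a linear system

$$
\dot X=AX+B\nu,\qquad F=-HX. \tag{15}
$$

Its first block is $\dot q=\nu$. We call (15) *passive* if $\int_0^tF\cdot\nu\le0$ for all $t\ge0$ and all piecewise continuous inputs $\nu$, whenever $X(0)=0$. Let $\mathcal R$ be its reachable subspace.

**Theorem 2.** *Fix one $D\in\mathcal D$, one $\kappa$, and a linear controller as above. If every closed-loop solution converges to the origin, then (15) is passive.*

The main step is to show that the plant can imitate any input cycle that extracts energy from (15).

**Lemma 6.** *Suppose that a piecewise continuous input $\nu_0$ on $[0,t_*]$ steers (15) from $0$ to $0$, with output $F_0$ and $W:=\int_0^{t_*}F_0\cdot\nu_0>0$. Then the closed loop has a solution whose speed grows exponentially.*

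**Proof.** Scale $\nu_0$ so that $|\nu_0|\le\alpha/40$ and $\beta t_*|F_0|\le1/8$. In this proof, $M$ may also depend on $\nu_0$ and $t_*$. Put $\tau=t_*/J$, where $J$ is a large integer.

Call a front of speed $V$ *centred* if $X\in\mathcal R$ and $|X|\le\sqrt\tau\,V$ on it. In the chart $(0,1)$, the arc $\sigma=r=0$, $v=V$, $X=Bq$ is a centred front for large $K$ and $V$. We show that $J$ applications of Lemma 3 lead from any centred front of large speed $V$ to a centred front of speed at least $\sqrt{1+W}\,V$. Iteration and nested subarcs then prove the lemma.

Choose an input $\nu_1$ that steers the value of $X$ at the midpoint to $0$ in time $t_*$, with $|\nu_1|\le M\sqrt\tau\,V$. Let $X^*,q^*,F^*$ be the response from that value to $\nu=V\nu_0+\nu_1$. Then $X^*(t_*)=0$ and $|X^*|+|\dot F^*|\le MV$. For small $\tau$,

$$
|\nu|\le\frac{\alpha V}{20},\qquad
\beta t_*|F^*|\le\frac V6,\qquad
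\int_0^{t_*}F^*\cdot\nu\ge(W-M\sqrt\tau)V^2. \tag{16}
$$

At each time $t_j=j\tau$, choose the new direction $w'$ so that $w'\cdot(q^*-q)\ge0$ at the midpoint of the current front. Suppose that $k\le J$ steps have been made and that $|V_j-V|\le V/4$ for $j<k$. Then $V/2\le v\le2V$ on $[0,t_k]$.

By (9), each step moves one coordinate of $q$ in the chosen direction by an amount between $\alpha\tau V/3$ and $5\alpha\tau V$. It moves the other coordinate by $O(1)$. The reference moves by at most $\alpha\tau V/10$ in two steps.

Consider one coordinate of $q-q^*$ at the beginnings of the steps that move it. If its absolute value exceeds the $O(1)$ diameter of the front in $q$, the step has the correcting sign. In every case, its next absolute value is at most the larger of its present one and $6\alpha\tau V$. Hence $|q-q^*|\le M\tau V$ on $[0,t_k]$.

The variable $\tilde X=X-X^*-B(q-q^*)$ satisfies

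$$
\dot{\tilde X}=A\tilde X+AB(q-q^*),\qquad \tilde X(0)=O(1).
$$

Therefore $|X-X^*|\le M\tau V$. By (16),

$$
|v-V|\le O(1)+V/6+M\tau V\le V/4\qquad\text{on }[0,t_k].
$$

Also, $|X|+v\le MV$ at $t_k$, and Gronwall's inequality gives a bound of the same form during the next step. This implies (8) for small $\tau$. Thus all $J$ steps can be made.

At time $t_*$, we have $X\in\mathcal R$ and $|X|\le M\tau V$, so the final front is centred. Energy balance gives

$$
\frac{v(t_*)^2-v(0)^2}{2}
=\int F^*\cdot\nu+\int(F-F^*)\cdot\dot q+\int F^*\cdot\frac d{dt}(q-q^*).
$$

The last two integrals are at most $M\tau V^2$ in absolute value, the last one after integration by parts. Since $v(0)=V+O(1)$, (16) yields $V_J^2\ge(1+W)V^2$ for small $\tau$ and large $V$. ∎

**Proof of Theorem 2.** Apply any input to (15) on $[0,t]$, starting from $X=0$. Let $W_0=\int_0^tF\cdot\nu$.

Continue this input until a time $t'$ with the velocity of the closed-loop solution that starts from $X(t)$ and $\dot q=0$. The work on this second interval is $v(t')^2/2\ge0$. We have $X(t')\in\mathcal R$, and $X(t')\to0$ as $t'\to\infty$. Finally, steer $X(t')$ to $0$ in unit time, with work at most $M|X(t')|^2$ in absolute value.

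By Lemma 6, the total work of this cycle is not positive. Hence $W_0\le M|X(t')|^2$. Letting $t'\to\infty$ gives $W_0\le0$. ∎

### 4.2 The admissible number of integrators

**Theorem 3.** *Let $n=2$, $D\in\mathcal D$ and $g(q)=\kappa q$. A linear controller that makes the origin globally asymptotically stable exists exactly in the following cases.*

| | Position feedback | State feedback |
|---|---|---|
| $\kappa\le0$ | $m=0$ | $m\le1$ |
| $\kappa>0$ | $m\le2$ | $m\le3$ |

*In all other cases, no linear controller makes the origin globally attractive.*

**Proof.** Put $\bar m=m$ for position feedback and $\bar m=m-1$ for state feedback. Proposition 1 covers $\bar m\le0$, so assume that $\bar m\ge1$.

*Necessity.* The transfer matrix from $\nu$ to $\xi_1$ is $O(s^{-\bar m-1})$ as $s\to\infty$. Thus

$$
H(sI-A)^{-1}B=\frac{\kappa}{s}I+O(s^{-\bar m-1}). \tag{17}
$$

If the origin is globally attractive, Theorem 2 shows that (15) is passive. By the positive real lemma [14], the transfer matrix of a strictly proper passive system can be written as $\bar B^\top(sI-\bar A)^{-1}\bar B$ with $\bar A+\bar A^\top\le0$.

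Comparison with (17) gives $\bar B^\top\bar B=\kappa I$. If $\kappa\le0$, this forces $\kappa=0$ and $\bar B=0$.

If $\bar m\ge3$, we also have $\bar B^\top\bar A\bar B=0$ and $\bar B^\top\bar A^2\bar B=0$. The first identity and semidefiniteness give $(\bar A+\bar A^\top)\bar B=0$. The second then gives

$$
(\bar A\bar B)^\top\bar A\bar B=-\bar B^\top\bar A^2\bar B=0 .
$$

In either case, the transfer matrix is exactly $\kappa I/s$. Hence $\xi_1\equiv0$ along every solution with $X(0)=0$. If $\dot q(0)\ne0$, then $v^2+\kappa|q|^2$ is a positive constant along that solution. This contradicts attractivity.

*Sufficiency.* Let $\kappa>0$. For position feedback, we use the integral resonant and positive position feedback laws [16, 15]:

$$
u=\varphi:=
\begin{cases}
\frac\kappa2q-\xi_1,&\bar m=1,\\[2pt]
\frac\kappa2q-\xi_1-\xi_2,&\bar m=2.
\end{cases}
$$

The function

$$
\mathcal E=\tfrac12v^2+\tfrac\kappa2|q|^2-q\cdot\xi_1+\frac1\kappa\sum_{j=1}^{\bar m}|\xi_j|^2
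$$

is positive definite and proper, and $\dot{\mathcal E}=-\frac2\kappa|\dot\xi_1|^2$. On an invariant set with $\dot\xi_1=0$, we have $\xi_1=\kappa q/2$. Then $q$ is constant, so (1) gives $\xi_1=\kappa q$, and the state is zero. LaSalle's principle applies.

For state feedback, put $\tilde\xi=\xi_m-\varphi$ and $u=\dot\varphi-\tilde\xi$. This law is linear in the state, and

$$
\frac d{dt}\Big(\mathcal E+\frac{|\tilde\xi|^2}{\kappa}\Big)
=-\frac2\kappa\big(|\dot\xi_1|^2-\dot\xi_1\cdot\tilde\xi+|\tilde\xi|^2\big).
$$

The same argument applies. ∎

We end the section with the two applications that motivated it.

**Corollary 2 (Cascaded approximate differentiators).** *Let $D\in\mathcal D$, $m\ge1$, $g(q)=\kappa q$ with $\kappa\le0$, and $q_d\equiv0$. For every choice of gains, the controller of [1, Section 4] fails to make the origin globally attractive. For $\kappa=-1$, it leaves an exponentially diverging solution.*

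**Proof.** In the notation of [1], the states $q_{cj}$ and $\zeta_j$, $j\ge1$, enter the control law and the filter equations only through their sum. Take these sums and the state of the position filter as $z$. The controller is then a linear position feedback. The error coordinates of [1] are an invertible linear function of $(q,\dot q,\xi,z)$. Apply Theorem 3, and Theorem 1 with Lemma 1. ∎

The gain conditions of [1, Theorem 5] can be satisfied, so that theorem is false, even when $g=0$. Its proof uses a bound on the derivative of the filter state that is uniform over all solutions [1, (21)]. A filter with a fixed pole does not provide such a bound.

**Corollary 3 (Flexible joints).** *Let $D\in\mathcal D$ and consider*

$$
D(q)\ddot q+C(q,\dot q)\dot q+(\kappa-1)q=q_a-q,\qquad \ddot q_a+q_a-q=u_a .
$$

*A globally stabilizing linear controller exists if and only if $\kappa>0$, whether it measures $(q,q_a,\dot q_a)$ or the full state. For $\kappa=-1$, every Lipschitz controller of finite gain leaves an exponentially diverging solution.*

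**Proof.** The substitution $\xi_1=q_a$, $\xi_2=\dot q_a$, $u=u_a-q_a+q$ gives (1) with $m=2$. It preserves each class of controllers. Apply Theorems 1 and 3. ∎

## 5 Discussion and open problems

Passivity is usually a convenient sufficient condition for stability. For $D\in\mathcal D$, Theorem 2 explains why linear feedback cannot avoid it. At high speed, the initial condition can encode an approximation of any sufficiently slow large-scale path, and moderate forces cannot prevent the plant from following that path. One plant thus tests the controller against the whole family of inputs that defines passivity.

The finite-gain hypothesis in Theorem 1 is used only in Lemma 4. It excludes a controller that builds up an internal state much larger than the plant state and then releases it as a large force. We do not know whether such a Lipschitz controller can achieve global asymptotic stability. By Corollary 1, it cannot achieve global exponential stability. We also leave open the nonlinear problem for $g=0$, where Theorem 3 settles only the linear case.

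The matrices in $\mathcal D$ satisfy the usual structural hypotheses of robot control, but we do not claim that they are inertia matrices of serial arms. It would be useful to characterize the mechanisms for which passivity is necessary. The diverging solutions are selected by nested intervals, and we make no claim about the measure of their initial conditions. Finally, we neither use nor decide the assertion of [1, Theorem 4] on tracking moving references with $m=0$.

## 6 Conclusions

Over the plants satisfying Assumption 1, finite-gain Lipschitz position feedback can guarantee global stabilization only for $m=0$. With the full state measured, the limit is $m=1$. Linear controllers attain both limits. The obstruction appears with two degrees of freedom and persists under small periodic perturbations of the inertia. For the inertia matrices constructed here and $g(q)=\kappa q$, linear position feedback must make the system acting on the inertia passive, and a restoring spring permits exactly two more integrators.

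## Appendix: Proof of Proposition 1

Fix $k_p>k_v$. Let $\dot\vartheta=-\vartheta+\dot q$ and $\xi^*=-k_pq-\vartheta$. The function

$$
\mathcal H=\tfrac12v^2+U(q)-U(0)+\tfrac{k_p}{2}|q|^2+\tfrac12|\vartheta|^2
$$

lies between two positive multiples of $|\chi|^2$, where $\chi=(q,\dot q,\vartheta)$. Its derivative is

$$
\dot{\mathcal H}=-|\vartheta|^2+\dot q\cdot(\xi_1-\xi^*).
$$

**Case 1.** Realize the filter by $\vartheta=z+q$, $\dot z=-\vartheta$, and set $u=\xi^*$. If $\vartheta\equiv0$, then $\dot q\equiv0$ and $k_pq+g(q)=0$, so $q=0$. LaSalle's principle applies.

**Case 2.** Define $\vartheta=-\xi_1-k_pq$ and set $u=\vartheta-(k_p+1)\dot q$. Then $\dot\vartheta=-\vartheta+\dot q$ and $\xi_1=\xi^*$. This is the closed loop of Case 1.

**Case 3.** Let $m\ge1$ and use the filter of Case 1. Put $\pi=D\dot q$ if $D$ is constant. Otherwise $n=1$, and we put $\pi=\sqrt{D(q)}\,\dot q$. In both cases, $\dot\pi=\gamma(q)(\xi_1-g(q))$, where the scalar $\gamma$ lies between two positive constants.

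For $0<\epsilon<1$, let $\mathcal V=\mathcal H-\epsilon^2\vartheta\cdot\pi+\epsilon^3q\cdot\pi$. For some $c>0$ independent of $\epsilon$,

$$
\dot{\mathcal V}\le-|\vartheta|^2-c\epsilon^2|\dot q|^2-c\epsilon^3|q|^2
+M\epsilon^2|\vartheta||\chi|+M\epsilon^3|\dot q|^2+M|\chi||\xi_1-\xi^*| .
$$

Fix $\epsilon$ small. Then $\mathcal V$ is comparable to $|\chi|^2$, and Young's inequality gives

$$
\dot{\mathcal V}\le-c'|\chi|^2+M|\chi||\xi_1-\xi^*|,\qquad c'>0 .
$$

Choose $u$ so that $(\mu\frac d{dt}+1)^m\xi_1=\xi^*$, with $\mu>0$. This is a linear position feedback. The vector $\tilde\xi=(\xi_1-\xi^*,\mu\xi_2,\dots,\mu^{m-1}\xi_m)$ satisfies

$$
\dot{\tilde\xi}=\mu^{-1}A_0\tilde\xi-(\dot\xi^*,0,\dots,0),\qquad |\dot\xi^*|\le M|\chi|,
$$

where $A_0$ is Hurwitz and independent of $\mu$. Let $Q>0$ solve $A_0^\top Q+QA_0=-I$. Then

$$
\frac d{dt}\big(\mathcal V+\tilde\xi^\top Q\tilde\xi\big)
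\le-c'|\chi|^2-\mu^{-1}|\tilde\xi|^2+M|\chi||\tilde\xi| .
$$

For small $\mu$, the right-hand side is negative definite. The origin is therefore globally exponentially stable. ∎
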